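# A Short Proof for Metric Learning with Strategic Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

When a distance metric is learned from crowd-sourced labels, its quality depends on effort that the learner cannot observe. Aboutalebi gave payments that induce prescribed effort levels in dominant strategies and leave the workers no surplus, and he bounded the resulting error. We prove this theorem from two identities, one for the variance of a label and one for the gradient of the loss. The error terms come out four times smaller. We also show that a redundancy condition on the queries, used implicitly in the original proof, is necessary when the payments may not depend on the unknown metric.

## 1 Introduction

Clustering and nearest neighbor methods rely on a distance between instances. Xing et al. [8] proposed learning it in the Mahalanobis form $\sqrt{x^TMx}$, where $x$ is the difference of two instances and $M$ is positive semi-definite. When the training labels come from paid workers, the learner must also make accurate work worth their while.

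Cai, Daskalakis and Papadimitriou [3] solved this incentive problem for regression, and Aboutalebi [1] extended their approach to metric learning. His main result [1, Theorem 2] has an incentive part and an accuracy part. The first is derived from a general theorem on "well-behaved" estimators, applied to quadratic regression. The second takes three lemmas: a comparison of loss values at the exact solution, an eigenvector analysis of a pseudoinverse, and a comparison of the approximate solution with the exact one. We know of no other proof of the theorem.

We shorten both parts. For incentives, each worker is charged for an unbiased estimate of her own variance. Her expected utility then involves nobody else's effort, and no auxiliary regression has to be analyzed. For accuracy, a single formula for the gradient handles both exact and approximate solutions. No result of [1] or [3] is used.

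The statement in [1] needs one clarification. It allows any task assignment, but its proof predicts each worker's label from the others' labels, which requires redundancy among the queries. If the payments may depend on the true metric, we prove the statement for every assignment. If they may not, as is intended, we prove it under a redundancy condition and show that it is false whenever that condition fails. On either reading, we cover every case in which the theorem is true.

### 1.1 Outline

Section 2 credits the ideas we borrow. Section 3 gives the model, proves the main theorem (Theorem 2), and then examines its hypotheses. The whole proof consists of Theorem 1, Lemma 1 and the paragraph combining them. Section 4 concludes.

## 2 Mechanism Design and Regression

### 2.1 Estimation with strategic data sources

The mechanism of [3] pays a worker a constant minus a multiple of $(y_i-z_i)^2$, where $y_i$ is her label and $z_i$ is its leave-one-out prediction. The same form is used in [1] and in later work on competing buyers [7]. We take from [3] the idea of checking a worker against the others, and the choice of multiplier. That paper assumes explicitly that the estimator remains defined when one example is removed, and remarks that this assumption is needed.

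### 2.2 Leave-out estimation of variances

Kline, Saggio and Sølvsten [5] use $y_i(y_i-z_i)$ as an unbiased estimate of the variance of a single observation. We turn their statistic into a payment. They also show that unbiased estimation of all quadratic forms is impossible when some observation has leverage one. Theorem 3 below is an analogous obstruction for incentives.

### 2.3 Least squares under a convex constraint

Bounding a constrained least squares estimator through its first-order optimality condition is standard; see [2, 4]. Slawski, Li and Hein [6] study the positive semi-definite case without incentives. Like them, we work in the space of symmetric matrices.

## 3 Metric Learning with Strategic Workers

### 3.1 Introduction

We identify a $d\times d$ matrix with its vectorization. Thus $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.

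**Definition 1 (Metric Learning with Strategic Workers (MLSW) [1]).** There is an unknown $d\times d$ matrix $M^*\succeq0$. A *task assignment* gives each worker $i$ in a finite set $\mathcal W$ the difference $x_i\in\mathbb R^d$ of two data points. Write $X_i=x_ix_i^T$. The worker chooses an effort $e_i$ and produces the label

$$y_i=\langle X_i,M^*\rangle+\epsilon_i ,$$

where the $\epsilon_i$ are independent centered Gaussians with variances $\sigma_i(e_i)^2$. Efforts range over $(0,\infty)$ or $[0,\infty)$. Each $\sigma_i$ is a known positive, convex, strictly decreasing function.

A *payment commitment* assigns to each worker a possibly randomized function $p_i$ of all queries and labels, with finite expectation. Her expected utility is $u_i=\mathbb E[p_i]-e_i$. The learner computes an exact or approximate solution $\hat M$ of

$$\min_{M\succeq0}h(M),\qquad h(M)=\sum_{i\in\mathcal W}\big(y_i-\langle X_i,M\rangle\big)^2 . \tag{3.1}$$

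For a weight $\alpha>0$ and a random test vector $\bar x$ independent of the labels, the learner's objective is

$$J=\mathbb E\Big[\big(\bar x^T(\hat M-M^*)\bar x\big)^2+\alpha\sum_{i\in\mathcal W}p_i\Big]. \tag{3.2}$$

We may assume that $\hat M$ is symmetric, since symmetrizing it changes neither $J$ nor $\nabla h(\hat M)$. Gaussianity will be used only in Theorem 3.

### 3.2 The Mechanism

#### 3.2.1 Incentives

**Definition 2 (Equilibrium and Participation).** Efforts $\hat e=(\hat e_i)_{i\in\mathcal W}$ form a *unique dominant strategy equilibrium* (UDSE) if each $\hat e_i$ is the only maximizer of $u_i$, whatever efforts the others choose. They are *individually rational* if every $u_i$ is nonnegative at $\hat e$.

**Definition 3 (Checkable Worker).** Worker $i$ is *checkable* if $X_i=\sum_{j\ne i}c_{ij}X_j$ for some real numbers $c_{ij}$.

For example, a worker is checkable if someone else receives the same query.

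#### 3.2.2 Design of the Mechanism

**The Payment Commitments**

Fix target efforts $\hat e$. If $\hat e_i=0$, set $p_i=0$. If $\hat e_i>0$ and worker $i$ is checkable, set

$$z_i=\sum_{j\ne i}c_{ij}y_j,\qquad b_i=\frac{-1}{2\sigma_i(\hat e_i)\sigma_i'(\hat e_i)},\qquad p_i=\hat e_i+b_i\Big(\sigma_i(\hat e_i)^2-y_i(y_i-z_i)\Big). \tag{3.3}$$

Here $\sigma_i'$ is the right derivative. It exists and is negative because $\sigma_i$ is convex and strictly decreasing, so $b_i>0$.

**Theorem 1.** *Under these payments, whatever efforts the others choose, $u_i=0$ if $e_i=\hat e_i$, and $u_i<0$ otherwise.*

*Proof.* If $\hat e_i=0$, then $u_i=-e_i$. Otherwise, $z_i$ is independent of $y_i$ and has the same mean $\langle X_i,M^*\rangle$, so

$$\mathbb E[y_i(y_i-z_i)]=\mathbb E[y_i^2]-(\mathbb E y_i)^2=\sigma_i(e_i)^2. \tag{3.4}$$

Hence $u_i=\hat e_i-e_i-b_i\big(\sigma_i(e_i)^2-\sigma_i(\hat e_i)^2\big)$, which vanishes at $\hat e_i$. For $e_i\ne\hat e_i$ we have $\sigma_i(e_i)\neq\sigma_i(\hat e_i)$. Strict convexity of the square and convexity of $\sigma_i$ then give

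$$\sigma_i(e_i)^2-\sigma_i(\hat e_i)^2>2\sigma_i(\hat e_i)\big(\sigma_i(e_i)-\sigma_i(\hat e_i)\big)\ge2\sigma_i(\hat e_i)\sigma_i'(\hat e_i)(e_i-\hat e_i)=\frac{\hat e_i-e_i}{b_i},$$

so $u_i<0$. □

The same proof applies to a bounded effort interval, or to a weakly decreasing $\sigma_i$, whenever $b_i$ is finite and positive. The payments in [1] use the same constant and have the same requirement.

**Bounding the Objective**

Let $\mathcal S$ be the space of symmetric $d\times d$ matrices. As in [1], let $\mathcal V$ be the positive semi-definite map $M\mapsto\sum_i\langle X_i,M\rangle X_i$ on $\mathbb R^{d\times d}$, let $Q=\mathcal V^{1/2}$, and let $Q^+$ be its pseudoinverse. Write $q$ for the operator norm of $Q^+$.

The *rank condition* is $\operatorname{rank}\mathcal V=d(d+1)/2$. The range of $\mathcal V$ lies in $\mathcal S$, so the condition says that this range equals $\mathcal S$. Since $Q$ is self-adjoint with the same range, it is then invertible on $\mathcal S$, with inverse $Q^+$.

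**Lemma 1.** *Assume the rank condition. Put $D=\hat M-M^*$ and $\xi=\sum_i\epsilon_iQ^+X_i$.*

1. *If $\hat M$ solves (3.1) exactly, then $\|D\|\le q\|\xi\|$.*
2. *If $\|\nabla h(\hat M)\|\le\gamma$, then $\|D\|\le q\|\xi\|+\gamma q^2/2$.*

*Proof.* All matrices below lie in $\mathcal S$. Differentiating $h$ gives

$$\tfrac12\nabla h(\hat M)=\sum_i\big(\langle X_i,D\rangle-\epsilon_i\big)X_i=Q(QD-\xi). \tag{3.5}$$

In case 1, the segment from the minimizer $\hat M$ to $M^*$ is feasible, so $\langle\nabla h(\hat M),D\rangle\le0$. By (3.5), this says $\|QD\|^2\le\langle\xi,QD\rangle$. Cauchy–Schwarz gives $\|QD\|\le\|\xi\|$, and hence $\|D\|=\|Q^+QD\|\le q\|\xi\|$.

In case 2, solve (3.5) to get $D=Q^+\xi+\tfrac12(Q^+)^2\nabla h(\hat M)$, and take norms. □

We can now state and prove the main theorem.

**Theorem 2.** *Fix an MLSW problem, a task assignment and effort levels $\hat e$. If every worker with $\hat e_i>0$ is checkable, there is a payment commitment, independent of $M^*$, under which:*

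1. *$\hat e$ is an individually rational UDSE, and*
2. *every worker has expected utility $0$ at $\hat e$.*

*Moreover, consider any assignment satisfying the rank condition, with the workers exerting $\hat e$ at zero expected utility. Put*

$$\kappa=\mathbb E\|\bar x\|^4,\qquad L=\sum_{i\in\mathcal W}\sigma_i(\hat e_i)^2\,\|Q^+X_i\|^2 .$$

*If $\hat M$ solves (3.1) exactly, then*

$$J\le\kappa\,q^2L+\alpha\sum_i\hat e_i. \tag{3.6}$$

*If $\|\nabla h(\hat M)\|\le\gamma$, then*

$$J\le\kappa\Big(2q^2L+\tfrac12\gamma^2q^4\Big)+\alpha\sum_i\hat e_i. \tag{3.7}$$

*Proof.* Properties 1 and 2 follow at once from Theorem 1. For the bounds, zero utility means $\mathbb E[p_i]=\hat e_i$. Since $|\bar x^TD\bar x|\le\|\bar x\|^2\|D\|$ and $\bar x$ is independent of $D$,

$$J\le\kappa\,\mathbb E\|D\|^2+\alpha\sum_i\hat e_i .$$

The $\epsilon_i$ are independent and centered, so $\mathbb E\|\xi\|^2=L$. Square the bounds of Lemma 1 and take expectations, using $(a+b)^2\le2a^2+2b^2$ in case 2. □

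The bounds in [1, Theorem 2] have the error terms $4\kappa q^2L$ and $\kappa(8q^2L+2\gamma^2q^4)$, which are four times ours. They also follow if the norm of $Q^+$ there is read as the Frobenius norm, since that is at least $q$.

**Remark (the original payments).** The model lets a worker choose her effort but not alter her label. This matters for (3.3), which would reward shrinking the label. The proof also covers the squared payments of [1, 3]. In (3.3), replace $y_i(y_i-z_i)$ by

$$(y_i-z_i)^2-\sum_{j\ne i}c_{ij}^2\,\sigma_j(\hat e_j)^2 .$$

Its mean is $\sigma_i(e_i)^2+\sum_{j\ne i}c_{ij}^2\big(\sigma_j(e_j)^2-\sigma_j(\hat e_j)^2\big)$. The extra sum does not involve $e_i$ and vanishes at $\hat e$, so properties 1 and 2 still hold.

**Choosing the Task Assignment**

The proof is complete, and it remains to show that requiring checkability loses nothing.

If the payments may depend on $M^*$, take $z_i=\langle X_i,M^*\rangle$ in (3.3). Identity (3.4) still holds, so Theorem 2 holds for every assignment. If they may not, the condition cannot be weakened.

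**Theorem 3.** *Suppose that $\hat e_i>0$ and worker $i$ is not checkable. Then no single payment commitment has properties 1 and 2 of Theorem 2 for all $M^*\succeq0$.*

*Proof.* Suppose one does. Since $X_i$ is outside the span of the other $X_j$, there is $B\in\mathcal S$ with $\langle X_i,B\rangle=1$ and $\langle X_j,B\rangle=0$ for $j\ne i$. For small $|t|$, the matrix $M^*=I+tB$ is positive definite. Let the other workers exert their target efforts. The law of their labels does not depend on $t$, while $y_i$ has mean $\|x_i\|^2+t$.

Set $y_i=\|x_i\|^2+s$, and let $\varphi(s)$ be the average of $p_i-\hat e_i$ over the other labels and any randomness in $p_i$. By Fubini's theorem, $\varphi$ is defined almost everywhere. It depends on neither $t$ nor $e_i$. With $v=\sigma_i(\hat e_i)^2$, property 2 gives

$$\int_{\mathbb R}\varphi(s)\exp\!\Big(-\frac{s^2}{2v}\Big)\exp\!\Big(\frac{ts}{v}\Big)\,ds=0$$

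for all small real $t$, with absolute convergence. The integral is therefore analytic in $t$ on a strip around the imaginary axis, and it vanishes throughout that strip. On the imaginary axis it is the Fourier transform of $\varphi(s)\exp(-s^2/(2v))$. Hence $\varphi=0$ almost everywhere.

It follows that worker $i$ has expected payment $\hat e_i$ at every effort. She gains by choosing $\hat e_i/2$, contradicting property 1. □

For completeness, here is a short proof of the sufficient condition for the rank hypothesis given in [1, Theorem 3].

**Theorem 4.** *If $a_0,\dots,a_d\in\mathbb R^d$ are affinely independent and each of their pairs is assigned to some worker, then the rank condition holds.*

*Proof.* Let $B\in\mathcal S$ be orthogonal to the range of $\mathcal V$. Then $0=\langle B,\mathcal VB\rangle=\sum_i(x_i^TBx_i)^2$, so the quadratic form of $B$ vanishes on every query. The vectors $w_k=a_k-a_0$, $1\le k\le d$, form a basis, and

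$$2w_k^TBw_l=w_k^TBw_k+w_l^TBw_l-(w_k-w_l)^TB(w_k-w_l)=0$$

for all $k,l$. Thus $B=0$. □

If the assignment consists of these pairs, each used once, then the $X_i$ form a basis of $\mathcal S$ and no worker is checkable. So the rank condition alone does not guarantee the incentives. Using each pair twice meets both hypotheses of Theorem 2.

## 4 Conclusion

The main theorem of [1] follows from the variance identity (3.4) and the gradient identity (3.5). The first splits the game into separate one-person problems, and the second gives both error bounds. For payments that do not depend on the true metric, the incentive guarantee holds exactly when every worker asked for positive effort is checkable.

### 4.1 Future Directions

Like the payments in [1, 3], those in (3.3) can be negative on particular outcomes. It would be useful to know how much surplus the workers must keep when payments have to be nonnegative. Another question is the least cost of inducing effort from a worker who is not checkable.

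## Bibliography

[1] Hossein Aboutalebi. *Mechanism Design for Distance Metric Learning*. Thesis, McGill University, 2017.

[2] Pierre C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. arXiv:1510.08029, 2015.

[3] Yang Cai, Constantinos Daskalakis, and Christos H. Papadimitriou. Optimum statistical estimation with strategic data sources. In *COLT*, pages 280–296, 2015.

[4] Billy Fang and Adityanand Guntuboyina. On the risk of convex-constrained least squares estimators under misspecification. arXiv:1706.04276, 2017.

[5] Patrick Kline, Raffaele Saggio, and Mikkel Sølvsten. Leave-out estimation of variance components. *Econometrica*, 88(5):1859–1898, 2020.

[6] Martin Slawski, Ping Li, and Matthias Hein. Regularization-free estimation in trace regression with symmetric positive semidefinite matrices. arXiv:1504.06305, 2015.

[7] Tyler Westenbroek, Roy Dong, Lillian J. Ratliff, and S. Shankar Sastry. Competitive statistical estimation with strategic data sources. arXiv:1904.12768, 2019.

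[8] Eric P. Xing, Andrew Y. Ng, Michael I. Jordan, and Stuart Russell. Distance metric learning with application to clustering with side-information. In *NIPS*, 2002.
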